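# The Horizon Dependence of Logarithmic Regret for Episodic Continuous-Time Linear-Quadratic Reinforcement Learning without Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basei, Guo, Hu and Zhang proved that self-exploring linear-quadratic systems, stabilizable or not, can be learned with nearly logarithmic regret in the number $M$ of episodes. They asked how the regret depends on the episode length $T$. On a small enough neighbourhood of such a system, and for large $T$ and large enough $M$, the minimax regret has order $\gamma(T)\ln M$. We study the growth of $\gamma$. If $J(T)$ is the optimal cost of one episode, then $J\lesssim\gamma\lesssim J^2$ for every self-exploring system, and both bounds are attained. For a positive definite state cost, any uncontrollable block, and almost every choice of the remaining coefficients,
$$\gamma(T)\asymp J(T)\,\min\{J(T)/T,\ e^{2\lambda T}\},$$
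where $\lambda$ is the optimal closed-loop decay rate of the controllable part. In this generic case an uncontrollable random walk gives $T^3$, and an uncontrollable block of growth rate $\alpha>0$ gives the exponential rate $2\alpha+2\min\{\alpha,\lambda\}$. A two-dimensional example shows that the rate can drop by half at a resonance.

## 1 Introduction

Regret bounds for linear-quadratic (LQ) reinforcement learning (RL) have two ingredients: a rate in the amount of data, and a coefficient determined by the system. The rates are now well understood. Much less is known about the coefficient, especially over a finite horizon.

### 1.1 Discrete-time RL

Along a single trajectory, a fixed gain reveals only the closed-loop matrix (Polderman, 1986). This forces square-root regret in general (Simchowitz and Foster, 2020). Logarithmic regret is possible with additional structure (Cassel et al., 2020), and Liu (2026) characterizes the boundary between the two local minimax rates for affine families.

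Ziemann and Sandberg (2022) express regret lower bounds through system-theoretic quantities, and Tsiamis et al. (2022) show that these can be exponential in the dimension. Wagenmaker et al. (2021) and Lee et al. (2023) measure the difficulty of learning a controller by comparing the Hessian of the cost with the Fisher information. The LQ results in these works concern stabilizable systems.

### 1.2 Continuous-time RL

Basei et al. (2022) observed that a finite-horizon gain varies in time and can therefore identify all coefficients. Under this *self-exploration* condition, and without stabilizability, their greedy least-squares algorithm has regret $O(\ln M\ln\ln M)$ at fixed confidence. Szpruch et al. (2026) obtain expected regret $O((\ln M)^2)$ for a class of self-exploring linear-convex models. Both papers keep $T$ fixed.

Remark 2.2 of Basei et al. (2022) notes that the constants may be exponential in $T$, because the moments of the state may be. It leaves open the precise dependence on $T$ and the size of the inverse Gram matrix of the optimal trajectory.

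**Issues and challenges from long horizons.** Unstabilizable systems occur whenever the state includes a non-decaying exogenous signal, such as a price or a moving target. A growing signal makes errors expensive, but it also produces large states and controls, which should make estimation easy. The regret is the ratio of these two effects. Moreover, the Gram matrix has eigenvalues of very different orders, so moment bounds do not determine this ratio.

**Our work and contributions.** We first reduce the local minimax regret to a coefficient $\gamma(T)$, with constants independent of $T$ (Theorem 2.1). We then prove the following.

- Every self-exploring system satisfies $J\lesssim\gamma\lesssim J^2$ (Theorem 2.2). Hence $\gamma$ is exponential exactly when the optimal cost is. Exponential growth of the state is not sufficient.
- For observable systems whose uncontrollable modes grow at a rate $0\le\alpha<\lambda$, the order of $\gamma$ is either $J^2/T$ or $J^2$. A rank test decides which. For $\alpha>\lambda$, under an explicit nondegeneracy condition, the order is $Je^{2\lambda T}$ (Theorem 2.3).
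- For positive definite state cost these results give the generic formula in the abstract (Corollary 2.4). Genericity cannot be dropped (Proposition 2.5).

The reduction adapts the Hessian-versus-information principle cited above, and the idea of bounding information by regret (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022). We also use the classical decoupling of the Hamiltonian system and the resulting Riccati formula (Wilde and Kokotović, 1972; Callier et al., 1994). The new part is the analysis of information and sensitivity without stabilizability. To our knowledge, no matching bounds in $T$ were available in that case.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\sigma(\cdot)$ for the spectrum, and $\|\xi\|^2=\mathbb E\int_0^T|\xi_t|^2dt$ for a process $\xi$. The relation $f\lesssim g$ means $f\le Cg$ for all large $T$, and $\asymp$ means both inequalities. Constants $c,C>0$ may depend on the fixed system but never on $T$ or $M$. Quadratic forms are extended to complex vectors as Hermitian forms. A vector $x$ is *cyclic* for a matrix $F$ if $x,Fx,F^2x,\dots$ span the whole complex space.

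## 2 Problem formulation and main results

### 2.1 Linear-quadratic reinforcement learning problem

Fix $x_0\in\mathbb R^n$ and $Q\succeq0$. In each episode the state follows
$$dX_t=\theta Z_t\,dt+dW_t,\qquad X_0=x_0,\qquad Z_t=\begin{pmatrix}X_t\\U_t\end{pmatrix},$$
where $W$ is a standard Brownian motion and $\theta=(A^\theta,B^\theta)\in\mathbb R^{n\times(n+d)}$ is unknown. The cost is $\mathbb E\int_0^T(X_t^\top QX_t+|U_t|^2)dt$. Any positive definite control weight reduces to this case by a linear change of $U$.

A *policy* is a progressively measurable feedback $\psi$ with $|\psi(t,X)|\le C_\psi(1+\sup_{v\le t}|X_v|)$ for some finite $C_\psi$. It induces a law $\mathbb P^\psi_\theta$. An *algorithm* chooses the policy $\psi^m$ of episode $m$ measurably from a random seed and the earlier trajectories. If $\Delta(\psi,\theta)$ is the excess expected cost of $\psi$, the regret is the random variable
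$$R(M)=\sum_{m=1}^M\Delta(\psi^m,\theta).$$

Let $\Pi^\theta$ solve
$$\Pi'=(A^\theta)^\top\Pi+\Pi A^\theta-\Pi B^\theta(B^\theta)^\top\Pi+Q,\qquad\Pi(0)=0,$$
and put $P^\theta_t=\Pi^\theta(T-t)$ and $K^\theta_t=-(B^\theta)^\top P^\theta_t$. The optimal policy is $\psi^\theta(t,X)=K_t^\theta X_t$, and completing the square gives
$$\Delta(\psi,\theta)=\mathbb E^\psi_\theta\int_0^T|U_t-K^\theta_tX_t|^2dt.\tag{2.1}$$

We fix a system $\theta^\star=(A,B)$ and omit superscripts for it. Unless another law is specified, $X$ and $Z$ are its optimal processes. Its closed-loop transition matrix is $\Phi(\tau,t)$, and its optimal cost is
$$J=J(T)=x_0^\top\Pi(T)x_0+\int_0^T\operatorname{tr}\Pi(s)\,ds.$$
We use the self-exploration assumption of Basei et al. (2022).

**H.1.** *If $K_t^\top\omega=0$ for all $t\in[0,T]$, then $\omega=0$.*

For every $s>0$, the kernel of $\Pi(s)$ is the unobservable subspace of $(A,Q)$. Thus (H.1) does not depend on $T$. For observable $(A,Q)$ it says that $B$ has rank $d$.

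### 2.2 The coefficient of the logarithmic regret

Let $V=\mathbb E\int_0^TZ_tZ_t^\top dt$, and let $V^\theta$ be the same matrix for the optimally controlled system $\theta$. Write $K'[\eta]$ for the derivative of $K^\theta$ at $\theta^\star$ in the direction $\eta=(\eta_A,\eta_B)$. Define
$$\mathcal I(\eta)=\|\eta Z\|^2=\operatorname{tr}(\eta V\eta^\top),\qquad \mathcal H(\eta)=\|K'[\eta]X\|^2,\qquad\gamma(T)=\max_{\eta\ne0}\frac{\mathcal H(\eta)}{\mathcal I(\eta)}.$$
Also put
$$\Theta_r=\{\theta:|\theta-\theta^\star|\le r\},\qquad \Lambda=2+T+\sup_t|P_t|+\sup_{t\le\tau}|\Phi(\tau,t)|.$$
Section 3.2 shows that $\Lambda\le e^{CT}$ for large $T$, and that $\Lambda\lesssim J$ for observable systems.

**Algorithm 1** (Greedy recursive least squares with a frozen Gram matrix).

1. **Input:** an estimate $\theta_1$ and a radius $r$. Set $\hat V=V^{\theta_1}$.
2. In episode $m$, execute $\psi^{\theta_m}$ and compute $\Upsilon_m=\big(\int_0^T(dX_t-\theta_mZ_tdt)Z_t^\top\big)\hat V^{-1}$.
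3. Let $\theta_{m+1}$ be the projection of $\theta_m+\frac2{m+1}\Upsilon_m$ onto $\{|\theta-\theta_1|\le2r\}$ in the norm $|\eta|_{\hat V}^2=\operatorname{tr}(\eta\hat V\eta^\top)$.

**Theorem 2.1.** *Assume (H.1). There are $\kappa,T_0$ depending on the system, and an absolute constant $c_0>0$, such that the following hold for $T\ge T_0$ and $0<r\le\Lambda^{-\kappa}$.*

1. *If $M\ge r^{-4}$, then for every algorithm some $\theta\in\Theta_r$ satisfies*
$$\mathbb P_\theta\big(R(M)>c_0\,\gamma(T)\ln M\big)>1/4.$$
2. *For all $\theta,\theta_1\in\Theta_r$ and $M\ge1$, Algorithm 1 satisfies*
$$\mathbb E_\theta R(M)\le45\,n(n+d)\,\gamma(T)(1+\ln M).$$

**Remark 2.1 (Comparison with the known bound).** Suppose a bound $C'\ln M\ln\ln M$ holds for all $M\ge3$, with probability at least $3/4$, uniformly on a fixed neighbourhood of $\theta^\star$. Taking $M=\lceil\Lambda^{4\kappa}\rceil$ in Item 1 gives $C'\gtrsim\gamma(T)/\ln T$. In the other direction, the first cycle of the algorithm of Basei et al. (2022) can supply $\theta_1\in\Theta_r$ with any prescribed probability below one (their Proposition 3.9). The cost of this initialization is independent of $M$. We do not optimize its dependence on $T$.

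### 2.3 Growth of the coefficient with the horizon

The coordinates orthogonal to the unobservable subspace form an autonomous observable subsystem with the same optimal cost. The definitions below refer to this subsystem. In suitable orthonormal coordinates it has the Kalman form
$$A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},\tag{2.2}$$
with $(A_1,B_1)$ controllable and $A_1$ of size $n_1$. Under (H.1), $B_1$ has rank $d$.

Let $\bar P\succ0$ be the stabilizing solution of $A_1^\top\bar P+\bar PA_1-\bar PB_1B_1^\top\bar P+Q_{11}=0$. Set
$$\bar K=-B_1^\top\bar P,\qquad F=A_1+B_1\bar K,\qquad\lambda=-\max\operatorname{Re}\sigma(F)>0,\qquad\alpha=\max\operatorname{Re}\sigma(A_2),$$
with $\alpha=-\infty$ if $A_2$ is absent.

Let $k$ be the largest size of a Jordan block of $A_2$ with real part $\alpha$. An eigenvalue $a$ with real part $\alpha$ and a block of size $k$ is *dominant*. For such an $a$ there is a vector $\check x$ for which $\hat x=(A_2-a)^{k-1}\check x$ is an eigenvector with eigenvalue $a$. We call $\hat x$ a *dominant eigenvector*. Lemma 3.2 shows that
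$$J\asymp T\quad(\alpha<0),\qquad J\asymp T^{2k}\quad(\alpha=0),\qquad J\asymp T^{2k-2}e^{2\alpha T}\quad(\alpha>0).\tag{2.3}$$

**Theorem 2.2.** *Assume (H.1). Then $|V^{-1}|\lesssim1$ and*
$$J(T)\lesssim\gamma(T)\lesssim J(T)^2.$$
*If $\alpha<0$, then $\gamma(T)\asymp T$.*

The last assertion allows unobservable modes to explode. For example, $A=\operatorname{diag}(0,1)$, $B=(1,0)^\top$ and $Q=\operatorname{diag}(1,0)$ give $\mathbb E|X_T|^2\asymp e^{2T}$ but $\gamma\asymp T$.

To locate $\gamma$ between $J$ and $J^2$, we describe how the uncontrollable modes drive the controllable ones. Define $\Gamma\succ0$, $L$ and $N$ by
$$F\Gamma+\Gamma F^\top+B_1B_1^\top=0,\qquad L=(\bar P^{-1}-\Gamma)^{-1},\qquad N=\bar PA_{12}+Q_{12}.$$
Section 3.2 verifies that $L$ exists and is positive definite. Let $\mathcal U$ be the spectral subspace of $A_2$ for the closed right half-plane. Call the system *nonresonant* if $\sigma(A_2)\cap\sigma(-F)=\emptyset$. This is automatic when $\alpha<\lambda$. Consider the Sylvester equations
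$$G_qA_2-FG_q=A_{12}-\Gamma N\quad\text{on }\mathcal U,\qquad G_pA_2+F^\top G_p=-N.\tag{2.4}$$
The first always has a unique solution, and the second has one for nonresonant systems. In that case put
$$\Xi=-(G_p+LG_q)|_{\mathcal U},\qquad\mathcal E=\sum_{j\ge0}(F^\top)^j\,\Xi\,\mathcal U.$$

**H.2.** *The system is nonresonant and $F$ has simple eigenvalues. For some dominant eigenvector $\hat x$, the vector $\Xi\hat x$ is cyclic for $F^\top$. For every eigenvector $\xi$ of $F^\top$, the vector $\Gamma\xi$ is cyclic for $F$.*

**Theorem 2.3.** *Assume (H.1), and let $(A,Q)$ be observable.*

1. *Let $0\le\alpha<\lambda$. If $B_1^\top\mathcal E=\mathbb R^d$, then $\gamma\asymp J^2/T$ and $|V^{-1}|\asymp1/T$. Otherwise $\gamma\asymp J^2$ and $|V^{-1}|\asymp1$.*
2. *If $\alpha\ge\lambda$ and the system is nonresonant, then $\liminf_{T\to\infty}T^{-1}\ln\gamma(T)\ge2\alpha+2\lambda$.*
3. *If $\alpha>\lambda$ and (H.2) holds, then $\gamma\asymp Je^{2\lambda T}$.*

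**Corollary 2.4.** *Fix $Q\succ0$, $x_0$, $n_1\ge d$ and any matrix $A_2$. For Lebesgue-almost every $(A_1,A_{12},B_1)$ in (2.2), assumption (H.1) holds, $\lambda\neq\alpha$, and*
$$\gamma(T)\asymp J\min\{J/T,\ e^{2\lambda T}\}\asymp\begin{cases}T,&\alpha<0,\\T^{4k-1},&\alpha=0,\\T^{4k-5}e^{4\alpha T},&0<\alpha<\lambda,\\T^{2k-2}e^{2(\alpha+\lambda)T},&\alpha>\lambda.\end{cases}$$

All four regimes, and a resonance, occur in one planar family.

**Proposition 2.5.** *Let $A=\begin{pmatrix}0&1\\0&a\end{pmatrix}$, $B=\begin{pmatrix}1\\0\end{pmatrix}$ and $Q=I$. The orders of $J$ and $\gamma$ are as follows.*

| | $a<0$ | $a=0$ | $0<a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|---|---|
| $J$ | $T$ | $T^2$ | $e^{2aT}$ | $e^{2T}$ | $e^{2aT}$ |
| $\gamma$ | $T$ | $T^3$ | $e^{4aT}/T$ | $e^{2T}$ | $e^{2(a+1)T}$ |

*If instead $A=\operatorname{diag}(0,a)$ with $0\le a<1$, then $\gamma\asymp J^2$.*

The exponential rate of $\gamma$ tends to $4$ as $a\to1$ from either side, but equals $2$ at $a=1$. In particular, both bounds of Theorem 2.2 are attained by unstabilizable systems.

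**Remark 2.2 (Cases not determined).** We do not find the exact order for every nongeneric system with $\alpha\ge\lambda$, nor for unobservable systems with $\alpha\ge0$. Theorem 2.2 still applies to both classes.

**Sketched proof of Theorem 2.3.** A perturbation of size $\varepsilon$ that lets the control act on a dominant mode changes the optimal policy substantially. Ignoring it costs order $\varepsilon^2J^2$ per episode (Proposition 3.5). The optimal trajectory has energy of order $J$, which suggests $\gamma\asymp J$.

However, the growing parts of the state and control satisfy a fixed linear relation, given by the *anti-stabilizing* Riccati solution. They therefore reveal nothing about one family of perturbations (Proposition 3.6). The remaining information has order at most $T$ when $\alpha<\lambda$. When $\alpha>\lambda$, the controller anticipates the terminal state from the start of the episode. Under (H.2), the resulting initial transient supplies information of order $Je^{-2\lambda T}$ (Proposition 3.7).

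## 3 Proofs of Theorems 2.1, 2.2 and 2.3

Sections 3.1–3.5 determine the growth of $\gamma$. Section 3.6 proves the regret bounds.

### 3.1 Estimates valid for every system

Write $Y_t=P_tX_t$, $S=\|Y\|^2$ and $D_t=\eta_A+\eta_BK_t$, so that $\eta Z_t=D_tX_t$. Let $\mathbb E_t$ denote conditional expectation at time $t$. Differentiating the Riccati equation in the direction $\eta$ gives
$$P_t'[\eta]=\int_t^T\Phi(\tau,t)^\top(D_\tau^\top P_\tau+P_\tau D_\tau)\Phi(\tau,t)\,d\tau.$$
Since $\mathbb E_tX_\tau=\Phi(\tau,t)X_t$, we obtain $-K'_t[\eta]X_t=\mathcal T^0_t+\mathcal T^1_t+\mathcal T^2_t$, where
$$\begin{aligned}\mathcal T^0_t&=\eta_B^\top Y_t,\qquad \mathcal T^1_t=\int_t^T(D_\tau\Phi(\tau,t)B)^\top\mathbb E_tY_\tau\,d\tau,\\ \mathcal T^2_t&=\int_t^T(P_\tau\Phi(\tau,t)B)^\top\mathbb E_t[\eta Z_\tau]\,d\tau.\end{aligned}\tag{3.1}$$
The second moment of the state is
$$\mathbb EX_\tau X_\tau^\top=\Phi(\tau,0)x_0x_0^\top\Phi(\tau,0)^\top+\int_0^\tau\Phi(\tau,t)\Phi(\tau,t)^\top dt.\tag{3.2}$$

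Let $z(v)=(x(v),u(v))$ be the optimal trajectory of the noiseless problem with horizon $s$ and initial state $x$. For $\ell\in\mathbb R^{n+d}$, put $\mathcal G_s(\ell,x)=\int_0^s|\ell^\top z(v)|^2dv$. By (3.2) and Fubini's theorem,
$$\ell^\top V\ell=\mathcal G_T(\ell,x_0)+\int_0^T\sum_{i=1}^n\mathcal G_s(\ell,e_i)\,ds.\tag{3.3}$$
The integrand does not depend on $T$. It is at least $\mathcal G_s(\ell,x)/|x|^2$ for every nonzero $x\in\mathbb C^n$.

**Lemma 3.1.** *Under (H.1), $V\succeq cI$ for $T\ge1$, and $\gamma\lesssim S\le J^2/2$.*

*Proof.* By (3.3), $V$ dominates the Gram matrix for $T=1$ and $x_0=0$. Suppose that matrix annihilates $\ell=(\ell_x,\ell_u)$. By (3.2), $\ell_x+K_t^\top\ell_u=0$ for all $t$. The terminal gain is zero, so $\ell_x=0$, and (H.1) gives $\ell_u=0$. This proves the first claim.

By the Cauchy–Schwarz inequality,
$$\mathbb E|\mathcal T^1_t|^2\le\Big(\int_t^T|D_\tau\Phi(\tau,t)B|^2d\tau\Big)\,\mathbb E\int_t^T|\mathbb E_tY_\tau|^2d\tau.\tag{3.4}$$
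The second factor is at most $S$. By (3.2), the integral of the first over $t$ is at most $|B|^2\mathcal I(\eta)$. Exchanging $D$ and $P$ gives the same bound $|B|^2S\,\mathcal I(\eta)$ for $\|\mathcal T^2\|^2$. Also $\|\mathcal T^0\|^2\le|\eta|^2S\lesssim S\,\mathcal I(\eta)$. Hence $\gamma\lesssim S$.

By Itô's formula, the realized optimal cost is $J+2\int_0^TY_t^\top dW_t$, which has variance $4S$. This cost is also the squared norm of a Gaussian element of a Hilbert space. Any such element $\xi$, with mean $\mu$ and covariance $\Sigma$, satisfies
$$\operatorname{Var}|\xi|^2=2\operatorname{tr}\Sigma^2+4\langle\Sigma\mu,\mu\rangle\le2(\mathbb E|\xi|^2)^2.\tag{3.5}$$
Thus $4S\le2J^2$. ∎

### 3.2 Riccati equations and optimal trajectories

In Sections 3.2–3.4 we assume (H.1) and observability, unless stated otherwise. Then $(A_1,Q_{11})$ is observable too.

The matrix $\bar P^{-1}-\Gamma$ satisfies
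$$F(\bar P^{-1}-\Gamma)+(\bar P^{-1}-\Gamma)F^\top+\bar P^{-1}Q_{11}\bar P^{-1}=0.\tag{3.6}$$
It is therefore positive definite unless some eigenvector $\bar Px$ of $F^\top$ has $Q_{11}x=0$. In that case the identity $F^\top\bar P+\bar PA_1+Q_{11}=0$ would make $x$ an unobservable eigenvector of $A_1$. Hence $L\succ0$.

Along a noiseless optimal trajectory, the costate $y(v)=\Pi(s-v)x(v)$ satisfies
$$\dot x=Ax-BB^\top y,\qquad\dot y=-A^\top y-Qx,\qquad y(s)=0.\tag{3.7}$$
Conversely, every solution of (3.7) is the optimal trajectory from its initial state. The component $y_2$ does not enter the equations for $(x,y_1)$. In the variables $p=y_1-\bar Px_1$ and $q=x_1+\Gamma p$, those equations become
$$\dot p=-F^\top p-Nx_2,\qquad\dot q=Fq+(A_{12}-\Gamma N)x_2,\qquad\dot x_2=A_2x_2,\qquad p(s)=-Lq(s).\tag{3.8}$$
The terminal condition follows from $y_1=\bar P(q+L^{-1}p)$. The state and control are recovered by
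$$x_1=q-\Gamma p,\qquad u=\bar Kx_1-B_1^\top p.\tag{3.9}$$

Put
$$\Omega(s)=I+\Gamma e^{F^\top s}Le^{Fs},\qquad h(s)=1+\int_0^s|e^{Fv}|\,|e^{A_2v}|\,dv.$$
A product of positive definite matrices has positive spectrum, and $\Omega(s)\to I$. So $\Omega$ and $\Omega^{-1}$ are bounded on $[0,\infty)$.

**Lemma 3.2.**

1. *We have $\Phi_{11}(\tau,t)=\Omega(T-\tau)e^{F(\tau-t)}\Omega(T-t)^{-1}$, and $\Pi_{11}(s)\to\bar P$.*
2. *For all $s\ge0$, $|\Pi_{11}(s)|+|\Pi_{12}(s)|\le Ch(s)$.*
3. *For $s\ge1$, $x^*\Pi(s)x\ge c\int_0^s|e^{A_2v}x_2|^2dv$.*
4. *The estimates (2.3) hold, $|\Pi(T)|+\|Z\|^2\lesssim J$, and $h(T)^2=o(J)$.*

*Proof.* If $x_2=0$, then (3.8) gives $q(v)=e^{Fv}q(0)$ and $p(v)=-e^{F^\top(s-v)}Le^{F(s-v)}q(v)$. Hence $x_1(v)=\Omega(s-v)q(v)$ and
$$\Pi_{11}(s)=\bar P-e^{F^\top s}Le^{Fs}\Omega(s)^{-1}.$$
This proves Item 1. The off-diagonal Riccati equation is linear, with solution
$$\Pi_{12}(T-t)=\int_t^T\Phi_{11}(\tau,t)^\top\big(\Pi_{11}(T-\tau)A_{12}+Q_{12}\big)e^{A_2(\tau-t)}d\tau.$$
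Item 2 follows.

By observability, every solution of $\dot x=Ax+Bu$ satisfies $\int|x|^2\le C\int(x^*Qx+|u|^2)$ on intervals of length between 1 and 2. Summing gives
$$\int_0^s|z(v)|^2dv\le Cx^*\Pi(s)x,\qquad s\ge1.$$
This proves Item 3. With (3.3), it also gives $\|Z\|^2\lesssim J$.

Finally, the control $u=\bar Kx_1$ costs at most $C(|x|^2+\int_0^s|e^{A_2v}x_2|^2dv)$. Hence $\operatorname{tr}\Pi(s)\asymp1+\int_0^s|e^{A_2v}|^2dv$ for $s\ge1$. The rest of Item 4 follows from $|e^{A_2v}|\asymp(1+v)^{k-1}e^{\alpha v}$ and $\lambda>0$. ∎

The remaining blocks of $\Phi$ are $\Phi_{21}=0$, $\Phi_{22}(\tau,t)=e^{A_2(\tau-t)}$ and
$$\Phi_{12}(\tau,t)=\int_t^\tau\Phi_{11}(\tau,v)\big(A_{12}-B_1B_1^\top\Pi_{12}(T-v)\big)e^{A_2(v-t)}dv.$$
Thus $\Lambda\lesssim J$, and $|\Phi(\tau,t)|\le Ce^{-c(\tau-t)}$ when $\alpha<0$. In an unobservable system, the additional coordinates solve a constant-coefficient linear equation driven by the observable state and the control. This gives $\Lambda\le e^{CT}$ in general.

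**Lemma 3.3.** *Let $x$ be a generalized eigenvector of $A_2$ for an eigenvalue $a$ with $\operatorname{Re}a\ge0$. For every complex vector $b$ and $t>0$,*
$$\int_{t/2}^t|b^\top e^{A_2v}x|^2dv\ge ct\,|b^\top x|^2.$$

*Proof.* Choose a bounded function $\chi$ on $[1/2,1]$ with integral one and vanishing moments of orders $1,\dots,n$. Since $e^{-av}e^{A_2v}x$ is a polynomial in $v$ of degree below $n$,
$$x=t^{-1}\int_{t/2}^t\chi(v/t)e^{-av}e^{A_2v}x\,dv.$$
Multiply by $b^\top$ and apply the Cauchy–Schwarz inequality, using $|e^{-av}|\le1$. ∎

### 3.3 Sensitivity of the feedback control

Write $\ell=(\ell_1,\ell_2,\ell_u)$ according to $z=(x_1,x_2,u)$, and put $\ell_c=(\ell_1,\ell_u)$. Similarly, $\eta_c$ consists of the columns of $\eta$ acting on $(x_1,u)$. The inequalities of Jensen and Young give
$$\Big\|\int_\cdot^Te^{-c(\tau-\cdot)}\,\mathbb E_\cdot|\xi_\tau|\,d\tau\Big\|\le\|\xi\|/c.\tag{3.10}$$

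**Proposition 3.4.** *Uniformly in $\eta$,*
$$\|\mathcal T^0\|+\|\mathcal T^1\|\lesssim J|\eta_c|,\qquad\|\mathcal T^2\|^2\lesssim h(T)^2\,\mathcal I(\eta).$$
*Consequently, if $\ell^\top V\ell\ge\beta|\ell_c|^2$ for all $\ell$, where $\beta=\beta(T)>0$, then $\gamma\lesssim J+J^2/\beta$.*

*Proof.* The columns of $\Phi(\tau,t)B$ lie in the controllable subspace. Lemma 3.2 therefore gives
$$|D_\tau\Phi(\tau,t)B|\le C|\eta_c|e^{-c(\tau-t)},\qquad|P_\tau\Phi(\tau,t)B|\le Ch(T)e^{-c(\tau-t)}.$$
Apply (3.10) and $S\le J^2/2$. For the last claim, sum the hypothesis over the rows of $\eta$ and use $h(T)^2\lesssim J$. ∎

The next proposition identifies directions in which the order $J$ is attained. Define
$$\hat g_\ell(a)=\ell_u+B_1^\top(a-F^\top)^{-1}(\ell_1+\bar K^\top\ell_u).$$

**Proposition 3.5.** *Let $\alpha\ge0$. Let $\ell$ be a fixed vector with $\hat g_\ell(a)\ne0$ for a dominant eigenvalue $a$. Then $\gamma\gtrsim J^2/(\ell^\top V\ell)$.*

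*Proof.* Take $\eta=\binom0w\ell^\top$, where $w$ is a fixed vector in the generalized eigenspace of $a$, chosen below. Splitting $\eta$ into real and imaginary parts gives $\mathcal H(\eta)\le\gamma|w|^2\ell^\top V\ell$. It suffices to prove $\mathcal H(\eta)\gtrsim J^2$.

**Step 1: The leading term.** In this step, norms are taken over $t\in[0,T/2]$. Since $\mathcal I(\eta)\lesssim J$, Proposition 3.4 gives $\|\mathcal T^2\|\lesssim h(T)\sqrt J=o(J)$. The other terms of (3.1) are
$$\mathcal T^0_t+\mathcal T_t^1=\ell_u\,w^\top Y_{2,t}+\int_0^{T-t}g_t(v)\,w^\top\mathbb E_tY_{2,t+v}\,dv,$$
where
$$g_t(v)=B_1^\top\Phi_{11}(t+v,t)^\top\big(\ell_1-\Pi_{11}(T-t-v)B_1\ell_u\big).$$
Extend $g_t$ by zero for $v>T-t$. By Lemma 3.2, $|g_t(v)|\le Ce^{-cv}$. For each $v$, as $T\to\infty$,
$$g_t(v)\to g(v):=B_1^\top e^{F^\top v}(\ell_1+\bar K^\top\ell_u)$$
uniformly in $t\le T/2$.

Put $f=A_{12}^\top Y_1+(QX)_2$. By Lemma 3.2, the norm of $f$ over $[0,T]$ is $O(h(T)\sqrt J)=o(J)$. The conditional means satisfy (3.7), so
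$$w^\top\mathbb E_tY_{2,t+v}=(e^{-A_2v}w)^\top Y_{2,t}-\int_0^v(e^{-A_2(v-v')}w)^\top\mathbb E_tf_{t+v'}\,dv'.$$
Since $\operatorname{Re}a\ge0$, we have $|e^{-A_2v}w|\le C(1+v)^n$. By (3.10), the contribution of $f$ has norm $o(J)$. By dominated convergence, replacing $g_t$ by $g$ in the other contribution causes an error of norm $o(\sqrt S)=o(J)$.

Choose a coordinate $i$ in which $\hat g_\ell(a)$ is nonzero. On the generalized eigenspace of $a$, the operator
$$w\mapsto(\ell_u)_i\,w+\int_0^\infty g(v)_i\,e^{-A_2v}w\,dv$$
has the single eigenvalue $\hat g_\ell(a)_i$, so it is invertible. Choose $w$ with image $\check x$. Finally, $Y_{2,t}-\Pi_{22}(T-t)X_{2,t}=\Pi_{21}(T-t)X_{1,t}$ has norm $o(J)$. We conclude that
$$\sqrt{\mathcal H(\eta)}\ge\Big(\int_0^{T/2}\mathbb E|\check x^\top\Pi_{22}(T-t)X_{2,t}|^2dt\Big)^{1/2}-o(J).$$

**Step 2: Its size.** The covariance of $X_{2,t}$ is $\int_0^te^{A_2v}e^{A_2^\top v}dv$. Apply Lemma 3.3 to the complex conjugate of $\check x$, and then Lemma 3.2(3). This gives
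$$\mathbb E|\check x^\top\Pi_{22}(T-t)X_{2,t}|^2\gtrsim t\big(\check x^*\Pi_{22}(T-t)\check x\big)^2\gtrsim t\Big(\int_0^{T-t}|e^{A_2v}\check x|^2dv\Big)^2.$$
If $\alpha=0$, integration over $[T/4,T/2]$ yields order $T^{4k}$. If $\alpha>0$, integration over $[1,2]$ yields order $T^{4k-4}e^{4\alpha T}$. By (2.3), both are of order $J^2$. ∎

### 3.4 Information in the optimal trajectory

Let $x_2=x_2^++x_2^-$ be the spectral splitting with $x_2^+\in\mathcal U$, and put $\tilde q=q-G_qx_2^+$. By (2.4) and (3.8),
$$\dot{\tilde q}=F\tilde q+(A_{12}-\Gamma N)x_2^-.$$
The forcing decays exponentially, and $|\tilde q(0)|\le Ch(s)|x|$ by Lemma 3.2(2). Hence
$$|\tilde q(v)|\le Ch(s)e^{-cv}|x|.\tag{3.11}$$
For a nonresonant system, also put $\tilde p=p-G_px_2$. Then
$$\tilde p(v)=e^{F^\top(s-v)}\tilde p(s),\qquad\tilde p(s)=\Xi x_2^+(s)-L\tilde q(s)-G_px_2^-(s).\tag{3.12}$$

**Proposition 3.6.**

1. *Suppose $\alpha\ge0$ and the system is nonresonant. There is a fixed $\ell$ such that $\hat g_\ell(a)\neq0$ at every dominant eigenvalue and*
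$$\ell^\top V\ell\lesssim h(T)^2+\int_0^Th(s)^2ds.$$
2. *Suppose $\alpha<\lambda$ and $B_1^\top\mathcal E\ne\mathbb R^d$; this includes the case $\alpha<0$. There is a fixed $\ell$ with $\hat g_\ell\equiv\ell_u\ne0$ and $\ell^\top V\ell\lesssim1$.*

*Proof.* For Item 1, fix $\omega\ne0$ and define $\ell$ by
$$\ell^\top z=\omega^\top\big(u-(\bar K+B_1^\top\Gamma^{-1})x_1+B_1^\top\Gamma^{-1}G_qx_2^+\big).$$
By (3.9), this equals $-\omega^\top B_1^\top\Gamma^{-1}\tilde q$ along every optimal trajectory. The bound follows from (3.3) and (3.11).

Moreover,
$$\hat g_\ell(a)=\big(I-B_1^\top(a-F^\top)^{-1}\Gamma^{-1}B_1\big)\omega.$$
Since $F^\top+\Gamma^{-1}B_1B_1^\top=-\Gamma^{-1}F\Gamma$, the matrix in parentheses has determinant $\det(a+F)/\det(a-F)$. This is nonzero by nonresonance.

For Item 2, choose $\omega\ne0$ orthogonal to $B_1^\top\mathcal E$, and define
$$\ell^\top z=\omega^\top(u-\bar Kx_1+B_1^\top G_px_2).$$
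Then $\hat g_\ell\equiv\omega$, and $\ell^\top z=-\omega^\top B_1^\top\tilde p$ along optimal trajectories. In (3.12), the term $\Xi x_2^+(s)$ contributes nothing, by the choice of $\omega$. The other two terms are $O(e^{-cs}|x|)$, because $h$ is bounded. Thus $\mathcal G_s(\ell,x)\le Ce^{-cs}|x|^2$, and (3.3) concludes the proof. ∎

**Proposition 3.7.** *The following bounds hold uniformly in $\ell$.*

1. *If $0\le\alpha<\lambda$ and $B_1^\top\mathcal E=\mathbb R^d$, then $\ell^\top V\ell\gtrsim T|\ell|^2$.*
2. *If $\alpha>\lambda$ and (H.2) holds, then $\ell^\top V\ell\gtrsim Je^{-2\lambda T}|\ell_c|^2$.*

*Proof.* Put $b_q=\ell_1+\bar K^\top\ell_u$ and $b_p=-\Gamma b_q-B_1\ell_u$. Since $B_1$ is injective, $|\ell_c|\le C(|b_q|+|b_p|)$. Consider complex initial states with $x_2^-=0$. By (3.9),
$$\ell^\top z=b_q^\top\tilde q+b_p^\top\tilde p+b_x^\top x_2$$
for some vector $b_x$.

The three terms are exponential polynomials with exponents in the disjoint sets $\sigma(F)$, $\sigma(-F)$ and $\sigma(A_2|_{\mathcal U})$. They lie in linearly independent, finite-dimensional, translation-invariant function spaces. On any unit interval, the $L^2$ norm of their sum therefore controls the norm of each, with a fixed constant. Using the first and last unit intervals gives, for $s\ge1$,
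$$\mathcal G_s(\ell,x)\ge c\int_0^1\big(|b_q^\top e^{Fv}\tilde q(0)|^2+|b_p^\top e^{F^\top v}\tilde p(s)|^2\big)dv.\tag{3.13}$$
The initial state is related to these variables by
$$x_1(0)=\tilde q(0)-\Gamma e^{F^\top s}\tilde p(s)+(G_q-\Gamma G_p)x_2(0).\tag{3.14}$$

**Item 1.** For $x_2(0)=0$ we have $\tilde q(0)=\Omega(s)^{-1}x_1(0)$. Summing (3.13) over a basis and using (3.3) gives $\ell^\top V\ell\gtrsim T|b_q|^2$.

Next let $x_2(0)$ run through a basis of the complexification of $\mathcal U$ consisting of generalized eigenvectors. Take the trajectory with $\tilde q\equiv0$ and $\tilde p(s)=\Xi e^{A_2s}x_2(0)$. Its initial state (3.14) is bounded in $s$, because $\alpha<\lambda$. Integrating (3.13) over $s\in[T/2,T]$ and applying Lemma 3.3 gives
$$\ell^\top V\ell\gtrsim T\int_0^1|b_p^\top e^{F^\top v}\Xi x_2(0)|^2dv.$$
The sum of these integrals over the basis is a quadratic form in $b_p$ with kernel $\mathcal E^\perp$. So $\ell^\top V\ell/T$ controls both $|b_q|^2$ and the squared projection of $B_1\ell_u=-b_p-\Gamma b_q$ onto $\mathcal E$. The rank condition now gives $\ell^\top V\ell\gtrsim T|\ell_c|^2$.

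Finally, the gains are bounded, so $|z(v)|\le C|x|$ for $v\le1$. Hence, for $s\geq 1$,
$$|\ell_2|^2\le C\int_0^1|\ell_2^\top e^{A_2v}|^2dv\le C\sum_i\mathcal G_s(\ell,e_i)+C|\ell_c|^2.$$
Integration over $s$ completes Item 1.

**Item 2.** Take $x_2(0)=\check x$, corresponding to the eigenvector in (H.2), and $x_1(0)=(G_q-\Gamma G_p)\check x$. By (3.12) and (3.14),
$$\tilde q(0)=\Gamma e^{F^\top s}\tilde p(s),\qquad(I+Le^{Fs}\Gamma e^{F^\top s})\tilde p(s)=\Xi e^{A_2s}\check x.$$
Expand $\xi:=\Xi\hat x/(k-1)!$ as $\sum_i\xi_i$, where $F^\top\xi_i=\mu_i\xi_i$. Every $\xi_i$ is nonzero because $\xi$ is cyclic. Uniformly for $s\in[T-1,T]$,
$$\tilde p(s)=T^{k-1}e^{as}(\xi+o(1)),\qquad\tilde q(0)=T^{k-1}e^{as}\Big(\sum_{\operatorname{Re}\mu_i=-\lambda}e^{\mu_is}\Gamma\xi_i+o(e^{-\lambda T})\Big).$$

Integrate (3.13) over this interval. Since $\xi$ is cyclic for $F^\top$, the second term contributes at least $cJ|b_p|^2$. For the first term, use the linear independence of the functions $e^{\mu_is}$ on a unit interval. Its contribution is at least
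$$cJe^{-2\lambda T}\Big(\sum_{\operatorname{Re}\mu_i=-\lambda}\int_0^1|b_q^\top e^{Fv}\Gamma\xi_i|^2dv-o(1)|b_q|^2\Big)\gtrsim Je^{-2\lambda T}|b_q|^2,$$
because $\Gamma\xi_i$ is cyclic for $F$. Now apply (3.3). ∎

### 3.5 Growth of the coefficient

**Proof of Theorem 2.2.** Lemma 3.1 gives the bounds on $V^{-1}$ and $\gamma\lesssim S\lesssim J^2$. The quantities $J$ and $S$ are those of the observable subsystem. If $\eta$ perturbs only the coefficients of that subsystem, then $\mathcal H(\eta)$ and $\mathcal I(\eta)$ are also those of the subsystem. For the remaining claims we may therefore assume observability.

If $\alpha\ge0$, apply Proposition 3.5 to $\ell=(-\bar K^\top\omega,0,\omega)$ with $\omega\ne0$. Here $\hat g_\ell\equiv\omega$ and $\ell^\top V\ell\lesssim J$, so $\gamma\gtrsim J$.

Let $\alpha<0$. Then $P$ is bounded and $\Phi$ decays exponentially. By (3.2), $\mathbb E|X_t|^2$ is bounded above, and bounded below for $t\ge1$. Since $\Pi(s)\succeq\Pi(1)\succ0$ for $s\ge1$, we have $S\asymp T$. This gives $\gamma\lesssim T$.

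For the lower bound, take $\ell$ from Proposition 3.6(2) and $\eta_i=e_i\ell^\top$. Then $\mathcal I(\eta_i)\lesssim1$. The second factor in (3.4) is now bounded, so $\|\mathcal T^1\|\lesssim1$. Proposition 3.4 gives $\|\mathcal T^2\|\lesssim1$. The sum of $\|\mathcal T^0\|^2$ over $i$ equals $|\ell_u|^2S$. Thus $\sum_i\mathcal H(\eta_i)\gtrsim T$, and $\gamma\gtrsim T$. ∎

**Proof of Theorem 2.3.** Let $0\le\alpha<\lambda$, so that $h$ is bounded. Propositions 3.5 and 3.6(1) give $\gamma\gtrsim J^2/T$ and $|V^{-1}|\gtrsim1/T$. If the rank condition holds, Propositions 3.4 and 3.7(1) give the reverse bounds. If it fails, Propositions 3.5 and 3.6(2) give $\gamma\gtrsim J^2$ and $|V^{-1}|\gtrsim1$, which match Lemma 3.1.

If $\alpha\ge\lambda$, then $h(T)\lesssim T^Ce^{(\alpha-\lambda)T}$. Item 2 follows from Propositions 3.5 and 3.6(1).

Under the assumptions of Item 3, $F$ is diagonalizable, so $h(T)\lesssim T^{k-1}e^{(\alpha-\lambda)T}$. Hence $h(T)^2+\int_0^Th^2\lesssim Je^{-2\lambda T}$, and the same two propositions give $\gamma\gtrsim Je^{2\lambda T}$. Propositions 3.4 and 3.7(2) give the reverse bound. ∎

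**Proof of Corollary 2.4.** Almost every $(A_1,B_1)$ is controllable with $B_1$ of rank $d$, and then (H.1) holds. The case $\alpha<0$ is Theorem 2.2, so let $\alpha\geq0$.

The stabilizable pairs form a connected open set. Indeed, a path $(A_1+tB_1K,B_1)$ joins any such pair to one with a stable first component, and the stable matrices are connected. On this set, the map $(A_1,B_1)\mapsto(F,B_1)$ is real analytic by the implicit function theorem. Its derivative is the identity where $B_1=0$. Its Jacobian therefore vanishes only on a null set, and preimages of null sets are null.

For almost every $(F,B_1)$ with $F$ stable, the spectrum of $F$ is simple, $\lambda\neq\alpha$, and nonresonance holds. Also $\xi_j^\top B_1B_1^\top\xi_i\ne0$ for all eigenvectors $\xi_i,\xi_j$ of $F^\top$, since for fixed $F$ each expression is a nonzero polynomial in $B_1$. The Lyapunov equation gives
$$\xi_j^\top\Gamma\xi_i=-\frac{\xi_j^\top B_1B_1^\top\xi_i}{\mu_i+\mu_j}\ne0,$$
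so each $\Gamma\xi_i$ is cyclic for $F$.

Fix such a pair and a dominant eigenvector $\hat x$. By (2.4) and (3.6),
$$\Xi\hat x=L(a-F)^{-1}\bar P^{-1}Q_{11}\bar P^{-1}(a+F^\top)^{-1}\bar P\,A_{12}\hat x+b,$$
where $b$ does not depend on $A_{12}$. The matrix multiplying $A_{12}\hat x$ is invertible. Each coordinate of $\Xi\hat x$ in the eigenbasis of $F^\top$ is thus a nonconstant affine function of $A_{12}$, and is nonzero almost everywhere.

So (H.2) holds almost everywhere. It implies $\mathcal E=\mathbb R^{n_1}$ and hence the rank condition. Apply Theorem 2.3 and (2.3). ∎

**Proof of Proposition 2.5.** Here $\bar P=1$, $F=-1$, $\Gamma=1/2$ and $L=2$. For the diagonal system $\Xi=0$, so Theorem 2.3(1) gives $\gamma\asymp J^2$. For the coupled system with $a\ge0$ and $a\ne1$, we find $\Xi=2/(a^2-1)\neq0$. Theorems 2.2 and 2.3 then give the table, except for the upper bound at $a=1$.

Let $a=1$, so that $J\asymp e^{2T}$. It suffices to show $\mathcal H(\eta)\lesssim J\,\ell^\top V\ell$ for $\eta=e_i\ell^\top$, $i=1,2$. Proposition 3.4 handles $\mathcal T^2$. The sum $\mathcal T^0+\mathcal T^1$ depends linearly on $\ell_c$ alone. Write $\ell_c=c_1(-1,1)+c_2(1,1)$.

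By (3.8) and (3.9), the trajectory from $(0,1)$ satisfies
$$\ell^\top z(v)=c_2(v-s)e^v+c'e^v+c''e^{-v}$$
for some $c',c''$ independent of $v$. Linear independence on $[s-1,s]$ and (3.3) give $\ell^\top V\ell\gtrsim Jc_2^2$. By Proposition 3.4, the $c_2$ part of $\mathcal T^0+\mathcal T^1$ has squared norm $\lesssim J^2c_2^2\lesssim J\,\ell^\top V\ell$.

Since $c_1^2\lesssim\ell^\top V\ell$, it remains to prove $\|\mathcal T^0+\mathcal T^1\|^2\lesssim J$ for $\ell_c=(-1,1)$. Put $s=T-t$. We have $\Pi_{11}(s)=\tanh s$ and $\Phi_{11}(t+v,t)=\cosh(s-v)/\cosh s$, so
$$\mathcal T^0_t+\mathcal T^1_t=Y_{i,t}-\frac{e^s}{\cosh s}\int_0^se^{-v}\,\mathbb E_tY_{i,t+v}\,dv.$$
For $i=1$, use $Y_1=-U$ and (3.10). For $i=2$, put $f=Y_1+X_2$. By (3.7),
$$\mathbb E_tY_{2,t+v}=\int_v^se^{v'-v}\,\mathbb E_tf_{t+v'}\,dv'.$$
Substituting this and using $e^v\cosh s-e^s\sinh v=\cosh(s-v)$ gives
$$\mathcal T^0_t+\mathcal T^1_t=\int_0^s\frac{\cosh(s-v)}{\cosh s}\,\mathbb E_tf_{t+v}\,dv.$$
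The kernel is at most $2e^{-v}$ and $\|f\|^2\lesssim J$, so (3.10) concludes the proof. ∎

### 3.6 Regret analysis

We now prove Theorem 2.1, assuming only (H.1). Take $T_0$ such that $V\succeq cI$ and $c\le\gamma\le\Lambda^C$ for $T\ge T_0$. This is possible by Theorem 2.2. The constants $C$ below do not depend on $\kappa$, so $\Lambda^Cr$ can be made as small as needed by increasing $\kappa$.

**Step 1: Perturbation estimates.** For $\theta=\theta^\star+\eta$, the difference $\Psi=P^\theta-P$ solves
$$\Psi_t=\int_t^T\Phi(\tau,t)^\top\mathcal N_\tau\Phi(\tau,t)\,d\tau,$$
where
$$\mathcal N=-\Psi BB^\top\Psi+\eta_A^\top P^\theta+P^\theta\eta_A-P^\theta\big(B^\theta(B^\theta)^\top-BB^\top\big)P^\theta.$$
For small constants $c,c'$ and complex $|\eta|\le c'\Lambda^{-8}$, the right-hand side is a contraction on $\{\sup_t|\Psi_t|\le c\Lambda^{-3}\}$. Its fixed point is holomorphic in $\eta$. Cauchy's estimates bound the first two derivatives of $K^\theta$ on $\Theta_{3r}$ by $\Lambda^C$. Thus, for $\theta,\theta'\in\Theta_{3r}$,
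$$\sup_t\big|K^{\theta'}_t-K^\theta_t-K_t'[\theta'-\theta]\big|\le\Lambda^Cr|\theta'-\theta|.\tag{3.15}$$

By variation of constants around $\Phi$ and Gronwall's inequality, the transition matrices of $A^\theta+B^\theta K^{\theta'}$ differ from $\Phi$ by at most $\Lambda^Cr$. The same then holds for the second moments of the state. Write $\mathcal V=\int_0^TZ_tZ_t^\top dt$. Using Gaussian moments, (2.1), $V\succeq cI$ and $\gamma\ge c$, we obtain
$$0.9V\preceq\mathbb E^{\psi^{\theta'}}_\theta\mathcal V\preceq1.1V,\qquad\mathbb E^{\psi^{\theta'}}_\theta|\mathcal V|^2\le\Lambda^C,\qquad\Delta(\psi^{\theta'},\theta)\le2\gamma\,\mathcal I(\theta'-\theta).\tag{3.16}$$

For an arbitrary policy $\psi$, let $\bar Z$ be the optimal process of $\theta$ driven by the same noise. Variation of constants and (2.1) give $\|Z-\bar Z\|^2\le\Lambda^C\Delta(\psi,\theta)$. Hence
$$\mathbb E_\theta^\psi\int_0^T|\eta Z_t|^2dt\le3\,\mathcal I(\eta)+\Lambda^C|\eta|^2\Delta(\psi,\theta).\tag{3.17}$$

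**Step 2: The upper bound.** Put $\nu=n(n+d)$ and $\epsilon_m=\theta_m-\theta$. Then
$$\Upsilon_m=\Big(\int_0^TdW_t\,Z_t^\top-\epsilon_m\mathcal V\Big)\hat V^{-1}.$$
Conditionally on the earlier episodes, (3.16) and the Itô isometry give
$$\mathbb E\langle\epsilon_m,\Upsilon_m\rangle_{\hat V}\le-\tfrac12|\epsilon_m|_{\hat V}^2,\qquad\mathbb E|\Upsilon_m|^2_{\hat V}\le4\nu+\Lambda^Cr^2\le5\nu.$$
The projection does not increase the distance to $\theta$. So $a_m=\mathbb E|\epsilon_m|_{\hat V}^2$ satisfies $a_1\le1$ and
$$a_{m+1}\le\Big(1-\frac2{m+1}\Big)a_m+\frac{20\nu}{(m+1)^2}.$$
Induction gives $a_m\le20\nu/m$. By (3.16), the expected regret of episode $m$ is at most $45\nu\gamma/m$. Summation proves Item 2.

**Step 3: No policy is accurate for two parameters.** Choose $\eta$ with $\mathcal I(\eta)=1$ and $\mathcal H(\eta)=\gamma$. Since $|\eta|\le C$, the segment $\theta_\zeta=\theta^\star+\zeta\eta$, $0\le\zeta\le\rho:=cr$, lies in $\Theta_r$. We claim that every policy satisfies
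$$\Delta(\psi,\theta_\zeta)+\Delta(\psi,\theta_{\zeta'})\ge\gamma|\zeta-\zeta'|^2/192.\tag{3.18}$$

We may assume that the left side is at most $\gamma\rho^2\le\Lambda^Cr^2$. Let $\mathbb P^\star$ be the optimal closed-loop law of $\theta^\star$. Girsanov's theorem, (2.1) and Step 1 bound the relative entropies of $\mathbb P^\psi_{\theta_\zeta}$ and $\mathbb P^\psi_{\theta_{\zeta'}}$ with respect to $\mathbb P^\star$ by $\Lambda^Cr^2$. By Pinsker's inequality, both laws are within $1/48$ of $\mathbb P^\star$ in total variation.

Put $\mathcal D=\int_0^T|(K_t^{\theta_\zeta}-K_t^{\theta_{\zeta'}})X_t|^2dt$. By (3.15), its mean under $\mathbb P^\star$ is at least $\gamma|\zeta-\zeta'|^2/2$. By (3.5) and the Paley–Zygmund inequality,
$$\mathbb P^\star\big(\mathcal D\ge\gamma|\zeta-\zeta'|^2/4\big)\ge1/12.$$
The minimum of the two laws $\mathbb P^\psi_{\theta_\zeta}$ and $\mathbb P^\psi_{\theta_{\zeta'}}$ therefore gives this event mass at least $1/24$. On each path, the two integrals in (2.1) sum to at least $\mathcal D/2$. This proves (3.18).

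**Step 4: The lower bound.** Put $b=c_0\gamma\ln M$ with $c_0\le1$. Write $\mathbb P_\zeta$ and $R_\zeta$ for the law and regret at $\theta_\zeta$. Suppose that $\mathbb P_\zeta(R_\zeta(M)>b)\le1/4$ for all $\zeta\in[0,\rho]$. Define
$$\chi_m^\zeta=\mathbf 1\{R_\zeta(m)\le b\},\qquad f_m(\zeta)=\mathbb E_\zeta\big[\chi^\zeta_m\Delta(\psi^m,\theta_\zeta)\big].$$
The indicator $\chi_m^\zeta$ is determined before episode $m$, and $\sum_{m\le M}f_m(\zeta)\le b$.

Fix $M^{3/4}\le m\le M$ and put $\varepsilon=1/(4\sqrt m)$. Since $M\ge r^{-4}$, we have $\varepsilon\le\rho/2$ and $\Lambda^Cb\le M^{1/4}\ln M\le m$. Take $\zeta\le\rho/2$ and $\zeta'=\zeta+\varepsilon$.

Consider the record consisting of the seed and the episodes $i<m$ with $\chi_i^\zeta=1$. This is the history stopped at a stopping time. By the chain rule and (3.17), the relative entropy of its law under $\zeta$ with respect to its law under $\zeta'$ is at most
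$$\tfrac12\varepsilon^2(3m+\Lambda^Cb)\le\tfrac18.$$
The total variation distance is thus at most $1/4$.

On $\{\chi_m^\zeta=1\}$, this record is the whole history before episode $m$. The minimum of the two history laws therefore gives that event mass at least $1/2$. It gives $\{\chi_m^\zeta=\chi_m^{\zeta'}=1\}$ mass at least $1/4$. By (3.18),
$$f_m(\zeta)+f_m(\zeta+\varepsilon)\ge\frac{\gamma\varepsilon^2}{768}.$$

Integrate over $\zeta\in[0,\rho/2]$ and sum over $m$. For an absolute constant $c_1>0$,
$$b\ge\frac1\rho\int_0^\rho\sum_{m\le M}f_m(\zeta)\,d\zeta\ge c_1\gamma\sum_{M^{3/4}\le m\le M}\frac1m\ge\frac{c_1}5\,\gamma\ln M.$$
This is impossible when $c_0<c_1/5$, which proves Item 1. ∎
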